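# Linear Policies Are Asymptotically Optimal for Decentralized Linear Quadratic Control of Isotropic Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a large network loses by using linear decentralized controllers instead of arbitrary nonlinear, history-dependent ones. For linear quadratic Gaussian systems with bounded, nondegenerate data and a fixed horizon, we prove that the loss per agent is small whenever linear feedback cannot focus the input of one agent on the observation of another. The total coupling need not be weak. We then consider identical agents coupled through an orthogonally invariant random matrix, such as a Gaussian matrix with entries of size $N^{-1/2}$. Given a uniformly stabilizing local gain and a spectral condition that Gaussian matrices satisfy, the optimal infinite-horizon average cost converges as the number of agents $N$ grows. One periodic linear controller, shared by all agents and independent of the coupling matrix, comes within any prescribed tolerance of the limit. The agents can find it by a distributed exhaustive search whose number of samples does not depend on $N$. A deterministic example shows that small coupling entries alone do not make linear control optimal.

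## 1 Introduction

Learning algorithms for decentralized control search over a restricted class of policies. For linear quadratic (LQ) systems, Li, Tang, Zhang and Li [1] showed that agents with partial observations, local costs and scalar messages can approach a stationary point among static linear policies. They left open global optimality and the use of past observations. Both are serious obstacles. The stabilizing static gains can form exponentially many components [2]. Moreover, when one agent's action affects another's observation, nonlinear policies can beat all linear ones [3], by an arbitrarily large factor [4]. It is therefore unclear what a learned linear controller achieves relative to the true decentralized optimum.

These counterexamples are carefully wired. We study what happens in a typical large network, in which each agent receives interference of order one from many others. The information structure is nonclassical, the interference does not average out, and decentralized control can be much more costly than centralized control. Our benchmark is the best measurable decentralized policy, designed with full knowledge of the network.

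### 1.1 Our contributions

We introduce a *focusing coefficient*, which measures the strongest agent-to-agent links that bounded linear feedback can create. For a fixed horizon and bounded, nondegenerate system data, a small coefficient implies that linear policies are nearly optimal among all policies (Theorem 1). This statement is deterministic. It allows heterogeneous agents, hidden states, correlated noise and dense cost matrices.

We then treat identical agents with isotropic random coupling (Theorem 2). On every fixed horizon, nonlinearity, differences between the agents' controllers, and knowledge of the coupling matrix are all asymptotically worthless. With a uniformly stabilizing gain and a spectral regularity condition, the same holds for the infinite-horizon average cost. The optimal cost is then determined to accuracy $\epsilon$ by minimizing a polynomial in $O(\epsilon^{-4})$ variables. For large $N$, an $\epsilon$-optimal policy can be learned from a number of samples independent of $N$.

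For scalar agents with Gaussian coupling, we also find the exact coupling strength at which the optimal decentralized cost diverges (Proposition 1).

We give no convergence rate in $N$. The limiting polynomial is not claimed to be convex, and our search takes exponential time in the number of its variables.

### 1.2 Related work

a) *Optimality of linear policies:* Linear policies are optimal for static and partially nested LQ Gaussian teams [5, 6], and for certain nonclassical two-person problems [7]. The recent paper [8] studies when they are optimal in Witsenhausen's problem. Weakly coupled nonclassical teams are treated by perturbation in [9]. We assume neither nestedness nor weak total coupling. Discrete versions of Witsenhausen's problem are hard to solve and to approximate [10, 11].

b) *Large teams:* Mean-field control [12] and its heterogeneous extension [13] are the closest results in purpose. There, decentralized policies approach the centralized optimum, which supplies the lower bound. In our regime that bound is not tight (Section 6.1). Symmetric policies are known to be optimal for classes of exchangeable teams with infinitely many agents [14], but our problem is not exchangeable once the coupling matrix is drawn.

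c) *Dynamics on random networks:* Dynamical mean-field theory [15] and state evolution [16] describe networks with $N^{-1/2}$ coupling. They concern regular update rules chosen independently of the matrix. A lower bound for optimal control must also cover discontinuous and unbounded rules chosen after the matrix is seen. To our knowledge, no earlier work provides such a bound for decentralized control.

d) *Learning-based decentralized control:* The guarantee in [1] applies to general systems, concerns stationary points, and is polynomial in the dimensions and the inverse tolerance. Ours applies to a narrower class of systems and concerns the global optimum over all policies.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm{tr}_N=\frac1N\mathrm{tr}$. For a matrix acting on trajectories, the time block $(t,r)$ has *lag* $t-r$. The matrix is *causal* if its blocks of negative lag vanish, and *strictly causal* if those of lag zero vanish too. Subscripts $i,j$ denote agent blocks.

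## 2 Problem Formulation

As in [1], $N$ agents control the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,\quad u(0)=0. \tag{1}$$

Here $x(t)\in\mathbb R^n$, and the $w(t)\sim\mathcal N(0,\Sigma_w)$ are independent. Agent $i$ chooses the block $u_i(t)\in\mathbb R^{m_i}$, observes the subvector $y_i(t)=x_{\mathcal I_i}(t)$, and incurs a quadratic cost $c_i(t)$. We write $\sum_i c_i=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$.

A *policy* $\pi$ makes $u_i(t)$ an arbitrary measurable function of $y_i(1),\dots,y_i(t)$ and of a shared random seed independent of the noise. Cost observations and messages over a connected communication graph are available for learning only. Define

$$J_T(\pi)=\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N c_i(t),\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi).$$

Let $J_T^*$ and $J^*$ be their infima over all policies.

We call a system **$\kappa$-regular** if:

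- $n\le\kappa N$, and $m_i,|\mathcal I_i|\le\kappa$ for all $i$;
- each state coordinate is observed by at most $\kappa$ agents;
- the matrices $A,B,Q,R,R^{-1},\Sigma_w,\Sigma_w^{-1}$ have norm at most $\kappa$.

Stacking the signals over $t=1,\dots,T$ gives

$$\mathbf x=\mathbf B\mathbf u+\zeta,\qquad \mathbf y=\mathbf O\mathbf x,\qquad \mathbf P:=\mathbf O\mathbf B .$$

Here $\zeta$ is the uncontrolled trajectory, $\mathbf O$ selects the observations, and $\mathbf B$ is strictly causal. A *linear policy* is $\mathbf u=K\mathbf y$, where $K=\mathrm{blkdiag}(K_1,\dots,K_N)$ is causal. Let $\mathcal K_L$ contain those with $\|K\|\le L$. Under $K$, the response of $\mathbf y$ to an added input is

$$W(K)=(I-\mathbf PK)^{-1}\mathbf P=\sum_{l<T}(\mathbf PK)^l\mathbf P .$$

The **focusing coefficient** is

$$\phi_T=\sup_{K\in\mathcal K_1}\Big(\frac1N\sum_{i=1}^N\max_{j\ne i}\|W(K)_{ij}\|^2\Big)^{1/2}. \tag{2}$$

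Because (2) takes a maximum over $j$, it can be small even when the total interference $\sum_{j\neq i}\|W_{ij}\|^2$ is large.

Our random networks have the form

$$x_i(t+1)=A_0x_i(t)+B_0u_i(t)+\sum_{j=1}^N G_{ij}\big(A_1x_j(t)+B_1u_j(t)\big)+w_i(t). \tag{3}$$

The $w_i(t)\sim\mathcal N(0,\Sigma_0)$ are independent. Agent $i$ observes a fixed set of coordinates of $x_i$, and $c_i=x_i^\top Q_0x_i+u_i^\top R_0u_i$. These *local data* do not depend on $i$ or $N$, and $Q_0,R_0,\Sigma_0\succ0$. The matrix $G=G_N$ is drawn once. All costs are conditional on $G$, and policies may depend on it.

Below, $\kappa_0\ge1$ and $\rho\in(0,1)$ are constants, and limits are taken as $N\to\infty$.

**Assumption 1 (Isotropy).** For every orthogonal $U$, the matrices $UGU^\top$ and $G$ have the same law. Almost surely, $\limsup\|G\|\le\kappa_0$, and each moment $\mathrm{tr}_N(G^l(G^\top)^r)$ converges to a deterministic limit.

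For a real polynomial $p$, put $\|p\|_G^2=\lim\mathrm{tr}_N(p(G)p(G)^\top)$. The next assumption is used only for the infinite-horizon upper bound.

**Assumption 2.** Almost surely:

(i) $\limsup\|p(G)\|\le\kappa_0(1+\deg p)^{\kappa_0}\|p\|_G$ for every real polynomial $p$.

(ii) For a known static gain $k_0$, the policy $u_i=k_0y_i$ gives a closed-loop matrix with $\|A_{\rm cl}^t\|\le\kappa_0\rho^t$ for all $t$ and all large $N$.

Assumptions 1 and 2(i) hold for three standard ensembles (Appendix B): the Ginibre ensemble, whose entries are independent $\mathcal N(0,1/N)$; the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/N$; and Haar orthogonal matrices. Assumption 2(ii) is a uniform version of the initial stabilizing controller required in [1].

## 3 Algorithm Design

### 3.1 Shared Gains

The algorithm of [1] tunes a separate static gain for each agent. We instead give all agents the same gain and let it have memory. A *shared gain* on horizon $T$ is a causal matrix $k=(k_{tr})$, applied as

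$$u_i(t)=\sum_{r\le t}k_{tr}\,y_i(r).$$

In (3), its cost $J_T(k)$ is a linear combination of finitely many moments $\mathrm{tr}_N(G^l(G^\top)^r)$, with coefficients that are polynomials in $k$. Under Assumption 1 it therefore converges, uniformly on bounded sets, to a deterministic polynomial $v_T(k)$. We set

$$v_T=\inf_k v_T(k).$$

### 3.2 Our Algorithm: Shared Periodic Policy Search

Let $T\ge4$ and $q=\lfloor\sqrt T\rfloor$, and fix a rest length $\tau$. A shared gain $k$ defines a periodic linear policy $\pi(k)$. One period consists of phases $h=1,\dots,q$. Phase $h$ has two parts:

- An *active part*, whose steps are labelled $t=h,\dots,T+1-h$. Here $u_i(t)=\sum_{r=h}^tk_{tr}y_i(r)$, using only observations from this active part.
- A *rest* of $\tau$ steps with $u_i=k_0y_i$.

Varying the endpoints averages out the costs of starting and stopping. The rests keep the closed loop stable.

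> **Algorithm 1.** Input: $T$, $\tau$, an integer $M$, and $k_0$.
>
> For each shared gain $k$ with entries in $\{l/M: l\in\mathbb Z,\ |l|\le M^2\}$, in a fixed order:
>
> 1. Reset the state to zero and run $k$ for $T$ steps. Agent $i$ records $\frac1T\sum_tc_i(t)$.
> 2. Average these numbers by passing partial sums along a spanning tree of the communication graph, and broadcast the result.
> 3. Keep $k$ if its average is the smallest so far.
>
> Output $\pi(k)$ for the gain that was kept.

As in [1], resets are allowed and each message is a scalar. Each agent stores $O(T^2)$ numbers, and no agent estimates $G$.

## 4 Theoretical Analysis

We begin with the result for deterministic systems.

**Theorem 1 (Linear optimality without focusing).** For every $T$, $\kappa$ and $\epsilon>0$ there are $\delta>0$ and $L<\infty$ with the following property. Every $\kappa$-regular system with $\phi_T\le\delta$ has a linear policy $K\in\mathcal K_L$ such that

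$$J_T(K)\le J_T^*+\epsilon .$$

**Theorem 2 (Main result).** Consider the network (3) under Assumption 1. The following statements hold for almost every sequence $(G_N)$.

1. For every $T$, we have $\lim J_T^*=v_T$ and $\liminf J^*\ge v_T$.

2. Suppose Assumption 2 also holds. There are constants $C_1,C_2$, depending only on the local data, $k_0$, $\kappa_0$ and $\rho$, with the following property. Let $T\ge4$, $\tau=\lceil C_1\log T\rceil$ and $v_T(k)\le v_T+1$. Then $\pi(k)$ is stabilizing for all large $N$, and
$$\limsup J(\pi(k))\le v_T(k)+C_2/\sqrt T. \tag{4}$$
Consequently, $J^*$ converges to a deterministic limit $v_\infty$, and $0\le v_\infty-v_T\le C_2/\sqrt T$.

3. Under the same assumptions, let $\epsilon\in(0,1)$ and $T\ge\max\{4,(4C_2/\epsilon)^2\}$, with $\tau$ as above. For every sufficiently large $M$, chosen independently of $N$ and of the realization of $G$, the output $\pi$ of Algorithm 1 satisfies
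$$J(\pi)\le J^*+\epsilon$$
with probability tending to one as $N\to\infty$.

Section 5 contains the proofs. We first comment on the statements.

- **The benchmark.** Competing policies may depend on every entry of $G$, differ between agents, and have unlimited memory. They may signal by quantization or by rare, large pulses. We impose no continuity, boundedness or symmetry on them.

- **Coupling strength.** Theorem 1 and Statement 1 allow coupling of any fixed strength. Statements 2 and 3 restrict it only through Assumption 2(ii).

- **Sample complexity.** Algorithm 1 uses $T(2M^2+1)^{O(T^2)}$ time steps. One episode per candidate suffices because the realized cost concentrates when it is averaged over agents.

- **Deterministic networks.** Theorem 1 needs no randomness. For example, in (3) let $G$ have bounded norm and entries of size at most $d^{-1/2}$, supported on a graph of maximum degree $d$ and girth greater than $2T$. At most $2^ld^{(l-1)/2}$ walks of length $l\le T$ join two distinct vertices, since fewer than half of the steps can move away from the destination. Hence $\phi_T=O(d^{-1/2})$.

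## 5 Proof of Theorems 1 and 2

*Notations.* In Sections 5.1–5.3, $C$ denotes constants depending only on $(T,\kappa)$, and $C_L$ may also depend on $L$. Put $\|z\|_*=(\mathbb E\|z\|^2/N)^{1/2}$. The square root of the expected cost is a seminorm of $(\mathbf x,\mathbf u)$, bounded by $C(\|\mathbf x\|_*+\|\mathbf u\|_*)$. The zero policy shows that $J_T^*\le C$.

Let $\Sigma=\mathrm{Cov}(\zeta)$. The map from $w$ to $\zeta$ has norm at most $C$, and so does its inverse $w(t)=\zeta(t+1)-A\zeta(t)$. Thus

$$2\eta_0^2I\preceq\Sigma\preceq CI$$

for some $\eta_0=\eta_0(T,\kappa)>0$. For $0<\eta\le\eta_0$, let $J_T^\eta$ be the cost when $\zeta$ is replaced by

$$\zeta'=(\Sigma-\eta^2I)^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I).$$

A deterministic policy $\mathbf u_i=F_i(\mathbf y_i)$ is *$L$-smooth* if each $F_i$ is twice continuously differentiable, with first and second derivatives of norm at most $L$. We repeatedly use that $(I-Z)^{-1}=\sum_{l<T}Z^l$ for strictly causal $Z$. In particular, this inverse is bounded whenever $Z$ is.

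*Proof Outline.* The proof has six parts.

(a) Replace an arbitrary policy by a smooth one, uniformly in $N$.

(b) Replace a smooth policy by a linear one when $\phi_T$ is small.

(c) Deduce Theorem 1.

(d) Replace a linear policy by a shared one in a random network.

(e) Pass to the infinite horizon.

(f) Analyze the search.

*Remark.* Part (a) combines Wilson's layered coupling [17], the Kadec–Pełczyński subsequence splitting argument, and Talagrand's transportation inequality [18]. Part (b) is a form of Bussgang's statistical linearization, controlled by Hessian estimates in the manner of Chatterjee [19]. Its echo term is the Onsager correction familiar from [16]. The shared gain in part (d) is chosen as in the coherent potential approximation [20]. Our contribution is to turn these tools into a comparison that is uniform over all policies.

### 5.1 Regularizing an Arbitrary Policy

The first lemma does not involve $\phi_T$.

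**Lemma 1.** There is $C_0=C_0(T,\kappa)$ such that, for every $\eta\in(0,\eta_0]$, some $L=L(T,\kappa,\eta)$ has the following property. Every $\kappa$-regular system has an $L$-smooth policy $F$ with

$$\sqrt{J_T^\eta(F)}\le\sqrt{J_T^*}+C_0\eta .$$

*Proof.* We specify $C_0$ at the end. Suppose that no $L$ works for some $\eta$. Then for each $\nu=1,2,\dots$ there is a $\kappa$-regular system in which no $\nu$-smooth policy satisfies the bound. In that system, choose a policy $f$ with $J_T(f)\le J_T^*+1/\nu$. By fixing its seed, we may take $f$ deterministic. Its input satisfies $\|\mathbf u\|_*\le C$. We suppress the index $\nu$, and $o(1)$ refers to $\nu\to\infty$.

*Step 1: Representing part of the noise by quantization.* For each space-time coordinate $b$ of $\mathbf x$, draw independently $\vartheta_b$ uniform on $[0,1]$ and $\Delta_b=2\eta\chi_b$. Here $\chi_b$ is the length of a standard Gaussian vector in $\mathbb R^3$. Let $\theta$ collect these variables, independently of $\xi$. Define

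$$\mathsf q_b(z)=\Delta_b\big(\mathrm{round}(z/\Delta_b+\vartheta_b)-\vartheta_b\big).$$

For fixed $z$, the error $\mathsf q_b(z)-z$ is $\eta\chi_b$ times an independent uniform variable on $[-1,1]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence this error is exactly $\mathcal N(0,\eta^2)$.

Solve the following equations forward in time:

$$\mathbf x'=\mathbf B\mathbf u+\zeta',\qquad \mathbf x=\mathsf q(\mathbf x'),\qquad \mathbf u=f(\mathbf O\mathbf x).$$

The vector $x'(t)$ depends only on $\xi$ and the quantizers of earlier times. Therefore $\mathbf x-\mathbf x'\sim\mathcal N(0,\eta^2I)$, independently of $\xi$. It follows that $\mathbf x-\mathbf B\mathbf u\sim\mathcal N(0,\Sigma)$, so $(\mathbf x,\mathbf u)$ has the law of the original closed loop. Also, $\|\mathbf x-\mathbf x'\|_*\le C\eta$.

*Step 2: Separating the large actions.* Let $a$ range over the space-time coordinates of $\mathbf u$, and set

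$$\mathcal E_\nu(\beta)=\frac1N\sum_a\mathbb E\big[u_a^2\,\mathbf 1\{|u_a|\le\beta\}\big]\le C .$$

Pass to a subsequence along which $\mathcal E_\nu(\beta)\to\mathcal E(\beta)$ for every integer $\beta$. Choose integers $\beta_\nu\to\infty$ so slowly that $\mathcal E_\nu(\beta_\nu)\to\sup_\beta\mathcal E(\beta)$. Then

$$\lim_{\beta\to\infty}\limsup_{\nu}\frac1N\sum_a\mathbb E\big[u_a^2\,\mathbf 1\{\beta<|u_a|\le\beta_\nu\}\big]=0. \tag{5}$$

Define the integer vector $\mathbf s$ by $s_a=\mathrm{round}(u_a)\mathbf 1\{|u_a|>\beta_\nu\}$. The rounding error on these coordinates has $\|\cdot\|_*$-norm at most $C/\beta_\nu$. Moreover, $\mathbb E\sum_a|s_a|\le CN/\beta_\nu$.

Compare the law of $\mathbf s$ with the product law proportional to $e^{-\lambda\sum_a|s_a|}$. Nonnegativity of relative entropy bounds the Shannon entropy by

$$\frac{\mathsf H(\mathbf s)}N\le\frac{C\lambda}{\beta_\nu}+C\log\sum_{z\in\mathbb Z}e^{-\lambda|z|}.$$

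Taking $\lambda=\sqrt{\beta_\nu}$ gives

$$\mathsf H(\mathbf s)/N\to0. \tag{6}$$

*Step 3: Smoothing the remaining actions.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For $\alpha\in(0,1)$, let

$$\psi_b(z)=\mathbf 1\{\Delta_b>2\alpha\}\;\psi\big(\mathrm{dist}(z,\text{jump points of }\mathsf q_b)/\alpha\big).$$

This function is smooth in $z$, and its first two derivatives are at most $C\alpha^{-2}$. Since $x_b'$ is independent of $(\vartheta_b,\Delta_b)$,

$$\mathbb P\big(\psi_b(x_b')\ne1\big)\le\mathbb E\min\{1,2\alpha/\Delta_b\}. \tag{7}$$

The right side tends to zero with $\alpha$, uniformly in $b$ and $\nu$.

Let $a$ be a coordinate of $u_i(t)$. Write $[z]_\beta=z\mathbf 1\{|z|\le\beta\}$, and define

$$\hat f_a(\mathbf y_i)=\big[f_a(\mathsf q(\mathbf y_i))\big]_\beta\prod_b\psi_b(y_b).$$

The product runs over the at most $\kappa T$ coordinates that agent $i$ has observed by time $t$. The first factor is constant on each quantization cell, and the product vanishes near the cell boundaries. So $\hat f_a$ is smooth, with first and second derivatives at most $C\beta\alpha^{-2}$.

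Now choose $\beta$ large using (5), and then $\alpha$ small using (7). This shows that for each $t$ and each $\epsilon_t>0$ there is a number $L_t$, independent of $\nu$ and $\theta$, with two properties. First, the local maps forming $\hat f_t$ have first and second derivatives at most $L_t$. Second, for large $\nu$,

$$\|u(t)-\hat f_t(\mathbf O\mathbf x')-s(t)\|_*\le\epsilon_t . \tag{8}$$

*Step 4: Closing the loop.* For each value of $\omega=(\theta,\mathbf s)$, the map $F^\omega=\hat f+\mathbf s$ is a smooth policy. Let $(\tilde{\mathbf x},\tilde{\mathbf u})$ be its closed loop, driven by the same $\zeta'$. Put $d_t=\sum_{r\le t}\|\tilde u(r)-u(r)\|_*$. Strict causality of $\mathbf B$ and (8) give

$$d_t\le(1+CL_t)\,d_{t-1}+\epsilon_t .$$

Choose the accuracies backward in time:

$$\epsilon_t=\frac{\eta}{T\prod_{r>t}(1+CL_r)},\qquad t=T,T-1,\dots,1 .$$

Then $d_T\le\eta$, and every $F^\omega$ is $L$-smooth for one $L$ independent of $\nu$.

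Let $\ell_\omega(\xi)$ be the square root of the realized cost of $F^\omega$, normalized as in $J_T$. We have shown that

$$\big(\mathbb E\,\ell_\omega(\xi)^2\big)^{1/2}\le\sqrt{J_T^*+1/\nu}+C\eta . \tag{9}$$

The constant $C$ in (9) does not depend on $L$.

*Step 5: Freezing the large actions.* In (9), $\omega$ is correlated with $\xi$. Let $\mu_\omega$ be the conditional law of $\xi$ given $\omega$, and let $\gamma$ be the standard Gaussian law. Talagrand's inequality [18] states that the quadratic Wasserstein distance from any law $\mu$ to $\gamma$ is at most $\sqrt{2\,\mathrm{KL}(\mu\|\gamma)}$. The function $\ell_\omega$ is $C_L/\sqrt N$-Lipschitz. Hence

$$\sqrt{J_T^\eta(F^\omega)}=\|\ell_\omega\|_{L^2(\gamma)}\le\|\ell_\omega\|_{L^2(\mu_\omega)}+C_L\sqrt{\mathrm{KL}(\mu_\omega\|\gamma)/N}.$$

Since $\theta$ and $\xi$ are independent, $\mathbb E\,\mathrm{KL}(\mu_\omega\|\gamma)$ equals the conditional mutual information $I(\xi;\mathbf s\mid\theta)$. This is at most $\mathsf H(\mathbf s)$. Average over $\omega$, and apply Jensen's inequality, (6) and (9). Some value of $\omega$ then satisfies

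$$\sqrt{J_T^\eta(F^\omega)}\le\sqrt{J_T^*}+C\eta+o(1).$$

With $C_0=C+1$, this is a contradiction for large $\nu$. ∎

### 5.2 Linearizing a Smooth Policy

**Lemma 2.** Let $F$ be an $L$-smooth policy in a $\kappa$-regular system, and let $\eta\le\eta_0$. There is a linear policy $K$ with $\|K\|\le C_L$ and

$$\sqrt{J_T^\eta(K)}\le\sqrt{J_T^\eta(F)}+C_L\phi_T .$$

*Proof.* Regard the closed loop as a function of $\xi$:

$$\mathbf y=\mathbf P\mathbf u+H\xi,\qquad \mathbf u=F(\mathbf y),\qquad H=\mathbf O(\Sigma-\eta^2I)^{1/2}.$$

Let $D=\mathrm{blkdiag}(D_i)\in\mathcal K_L$ be the Jacobian of $F$ at $\mathbf y$. Put $W=W(D)$ and $\delta_i=\max_{j\ne i}\|W_{ij}\|$. These quantities are random.

The matrix $W(zD/L)$ is a polynomial in the scalar $z$ of degree less than $T$. By Lagrange interpolation, its value at $z=L$ is a fixed linear combination of its values at $T$ points of $[0,1]$. The expression in (2) is a seminorm of $W(K)$. Therefore, for every $\xi$,

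$$\frac1N\sum_i\delta_i^2\le C_L\phi_T^2. \tag{10}$$

For a unit vector $a$, write $\partial_a$ for the derivative with respect to $\xi$ in direction $a$. Then $\partial_a\mathbf y=(I-\mathbf PD)^{-1}Ha$ has norm at most $C_L$.

*Step 1: The echo of an agent's own input is nearly deterministic.* Define the strictly causal matrices

$$\Gamma_i=W_{ii}(I+D_iW_{ii})^{-1},\qquad\Theta_i=\mathbb E\,\Gamma_i .$$

We have $\partial_aW=W(\partial_aD)W$. Differentiating $\Gamma_i$ gives

$$\begin{aligned}\partial_a\Gamma_i&=(I+W_{ii}D_i)^{-1}\big[\partial_aW_{ii}-W_{ii}(\partial_aD_i)W_{ii}\big](I+D_iW_{ii})^{-1}\\&=(I+W_{ii}D_i)^{-1}\Big[\sum_{j\ne i}W_{ij}(\partial_aD_j)W_{ji}\Big](I+D_iW_{ii})^{-1}.\end{aligned}$$

Smoothness gives $\sum_j\|\partial_aD_j\|^2\le L^2\|\partial_a\mathbf y\|^2\le C_L$. Also, $\sum_j\|W_{ji}\|^2\le\kappa T\|W\|^2\le C_L$. By Cauchy–Schwarz, $\|\partial_a\Gamma_i\|\le C_L\delta_i$ for every unit $a$.

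Apply the Gaussian Poincaré inequality $\mathrm{Var}\,\varphi\le\mathbb E\|\nabla\varphi\|^2$ to each entry of $\Gamma_i$. This yields

$$\mathbb E\|\Gamma_i-\Theta_i\|^2\le C_L\,\mathbb E\delta_i^2. \tag{11}$$

*Step 2: Without the echo, an observation has a small Hessian.* Let $\mathbf z_i=\mathbf y_i-\Theta_i\mathbf u_i$. For unit vectors $a,b$, put

$$h_j=\nabla^2F_j(\mathbf y_j)[\partial_a\mathbf y_j,\partial_b\mathbf y_j].$$

Then $\sum_j\|h_j\|\le L\|\partial_a\mathbf y\|\|\partial_b\mathbf y\|\le C_L$. Differentiating the loop twice gives

$$\partial_b\partial_a\mathbf y=Wh,\qquad\partial_b\partial_a\mathbf u=h+DWh .$$

Consequently,

$$\partial_b\partial_a\mathbf z_i=(\Gamma_i-\Theta_i)(I+D_iW_{ii})h_i+(I-\Theta_iD_i)\sum_{j\ne i}W_{ij}h_j .$$

Its norm is at most $C_L(\|\Gamma_i-\Theta_i\|+\delta_i)$, uniformly in $a$ and $b$. By the Poincaré inequality and (11), every fixed unit vector $a$ satisfies

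$$\mathbb E\|\partial_a\mathbf z_i-\mathbb E\,\partial_a\mathbf z_i\|^2\le C_L\,\mathbb E\delta_i^2. \tag{12}$$

*Step 3: Constructing the gains.* The identity $\partial_a\mathbf u_i=D_i(\partial_a\mathbf z_i+\Theta_i\partial_a\mathbf u_i)$ gives

$$\partial_a\mathbf u_i=M_i\,\partial_a\mathbf z_i,\qquad M_i=(I-D_i\Theta_i)^{-1}D_i .$$

The matrix $M_i$ is causal, and $\|M_i\|\le C_L$. Let $\bar M_i=\mathbb EM_i$. Let $\bar U$ and $\bar Y$ be the expected Jacobians of $\mathbf u$ and $\mathbf y$ with respect to $\xi$. Then

$$\big[\bar U_i-\bar M_i(\bar Y_i-\Theta_i\bar U_i)\big]a=\mathbb E\big[M_i(\partial_a\mathbf z_i-\mathbb E\,\partial_a\mathbf z_i)\big].$$

By (12), the matrix in brackets on the left has operator norm at most $C_L(\mathbb E\delta_i^2)^{1/2}$. It has at most $\kappa T$ rows, so its Frobenius norm obeys a bound of the same form.

Define the deterministic causal gains

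$$K_i=(I+\bar M_i\Theta_i)^{-1}\bar M_i .$$

Then $\|K\|\le C_L$. Summing over $i$ and using (10) gives $\|\bar U-K\bar Y\|_F\le C_L\sqrt N\phi_T$.

The input generated by $K$ is $\mathbf u^K=(I-K\mathbf P)^{-1}KH\xi$. Since $\bar Y=\mathbf P\bar U+H$,

$$\|\bar U\xi-\mathbf u^K\|_*=N^{-1/2}\big\|(I-K\mathbf P)^{-1}(\bar U-K\bar Y)\big\|_F\le C_L\phi_T . \tag{13}$$

*Step 4: Comparing costs.* Gaussian integration by parts gives $\bar U=\mathbb E[\mathbf u\xi^\top]$. Hence $(\mathbf B\bar U\xi+\zeta',\,\bar U\xi)$ is the $L^2$ projection of $(\mathbf x,\mathbf u)$ onto linear functions of $\xi$. This projection commutes with constant matrices, so it does not increase the expected quadratic cost. The lemma now follows from (13). ∎

### 5.3 Proving Theorem 1

The cost of a linear policy is linear and monotone in the covariance of $\zeta$. Moreover, $\Sigma-\eta^2I\succeq(1-\eta^2/(2\eta_0^2))\Sigma$. Lemmas 1 and 2 therefore give a linear policy with $\|K\|\le C_L$ and

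$$\sqrt{J_T(K)}\le\Big(1-\frac{\eta^2}{2\eta_0^2}\Big)^{-1/2}\Big(\sqrt{J_T^*}+C_0\eta+C_L\phi_T\Big).$$

Recall that $J_T^*\le C$. Choose $\eta$ small, which fixes the bound on $K$, and then choose $\delta$ small. ∎

### 5.4 Making the Gains Identical

We now turn to the network (3). A *word* is a possibly empty product of factors $G$ and $G^\top$. For a word $o$, let $o^\circ=o-\mathrm{tr}_N(o)I$.

**Lemma 3.** Under Assumption 1, the following hold almost surely for all $l\ge1$ and all words $o_1,\dots,o_l$.

(a) Uniformly over diagonal matrices $D_1,\dots,D_l$ of norm at most one,
$$\frac1N\sum_i\max_{j\ne i}\big|(D_1o_1\cdots D_lo_l)_{ij}\big|^2\to0 .$$

(b) Uniformly over such matrices with zero trace,
$$\mathrm{tr}_N\big(D_1o_1^\circ\cdots D_{l-1}o_{l-1}^\circ D_lo_l\big)\to0 .$$

Appendix A gives the proof. The uniformity is what allows the policy to depend on $G$.

**Lemma 4.** Under Assumption 1, the following holds almost surely for all $T$ and $L$. For every sequence of linear policies $K\in\mathcal K_L$, there is a bounded sequence of shared gains $k$ with $J_T(k)\le J_T(K)+o(1)$.

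*Proof.* For a shared gain $k$, the response $\bar W=W(I\otimes k)$ has the form $\sum_lG^l\otimes W_l$, with strictly causal $W_l$. Define

$$\Theta=\sum_l\mathrm{tr}_N(G^l)\,W_l,\qquad W^\circ=\bar W-I\otimes\Theta=\sum_l(G^l)^\circ\otimes W_l,$$

$$S_i=\big(I-(K_i-k)\Theta\big)^{-1}(K_i-k).$$

We choose $k$ so that $\sum_iS_i=0$. Since $S_i=(K_i-k)+(K_i-k)\Theta S_i$, this condition reads

$$k=\frac1N\sum_i\big[K_i+(K_i-k)\Theta S_i\big].$$

By strict causality, the blocks of lag $l$ on the right depend only on blocks of $k$ of smaller lag. The equation can thus be solved lag by lag. The solution is bounded in terms of $T$, $L$, $\|G\|$ and the local data.

Write the policy $K$ as $\mathbf u=(I\otimes k)\mathbf y+\mathbf v$, where $\mathbf v=(K-I\otimes k)\mathbf y$. Let bars denote the signals produced by $k$ with the same noise. Then $\mathbf y=\bar{\mathbf y}+\bar W\mathbf v$. With $S=\mathrm{blkdiag}(S_i)$, this gives $\mathbf v=S(\bar{\mathbf y}+W^\circ\mathbf v)$. Hence

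$$\mathbf v=Z\bar{\mathbf y},\qquad Z=\sum_{l<T}(SW^\circ)^lS .$$

Let $\mathbf e$ stack the vectors $Q^{1/2}x(t)$ and $R^{1/2}u(t)$. Then $\mathbf e=\bar{\mathbf e}+\Xi\mathbf v$, where $\Xi$ is a polynomial in $G$ with bounded matrix coefficients. Expanding the square and dropping $\mathbb E\|\Xi\mathbf v\|^2$ gives

$$J_T(K)\ge J_T(k)+\frac2{NT}\,\mathrm{tr}\big(Z\,\mathbb E[\bar{\mathbf y}\bar{\mathbf e}^\top]\,\Xi\big).$$

Expand the trace over the local coordinates and the times. For fixed local indices $(a,b)$, the matrix $\mathrm{diag}_i\big((S_i)_{ab}\big)$ is bounded and has zero trace. The matrix $\mathbb E[\bar{\mathbf y}\bar{\mathbf e}^\top]\Xi$ is a polynomial in $G$ and $G^\top$ with bounded matrix coefficients. So the last term is a sum of boundedly many bounded multiples of the traces in Lemma 3(b). It therefore tends to zero. ∎

For large $N$, the network is $\kappa$-regular with a fixed $\kappa$. Fixing the local indices in $W(K)$ leaves a bounded linear combination of the products in Lemma 3(a). Thus $\phi_T\to0$.

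Theorem 1 and Lemma 4 now give, for each $\epsilon>0$, a bounded sequence of shared gains with

$$J_T^*+\epsilon\ge J_T(k)-o(1)=v_T(k)-o(1)\ge v_T-o(1).$$

Shared gains are admissible policies, so also $\limsup J_T^*\le v_T$. This proves $J_T^*\to v_T$.

### 5.5 Passing to the Infinite Horizon

**Lemma 5.** For every system (1) and every $T$, we have $J^*\ge J_T^*$.

*Proof.* Fix a policy and a block of times $mT+1,\dots,mT+T$. We may assume that the block has finite expected cost. Condition on the seed and on $w(0),\dots,w(mT-1)$. On the block, $\mathbf x=\mathbf B\mathbf u+\zeta+\mathbf d$ with $\mathbf d$ constant, and each input is a deterministic causal function of that agent's observations in the block.

Subtracting conditional means removes $\mathbf d$, and it shifts each observation and input by a constant. The centered signals therefore form the closed loop of an admissible $T$-step policy. Centering does not increase the cost, so the expected average cost on the block is at least $J_T^*$. Averaging over blocks proves the lemma. ∎

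This completes Statement 1.

*Proof of Statement 2.* Here $C$ depends only on the local data, $k_0$, $\kappa_0$ and $\rho$. In particular, it does not depend on $T$. The static gain $k_0$ shows that $v_T\le C$. Fix $k$ with $v_T(k)\le v_T+1$, and take $N$ large.

Under the $T$-step policy $k$, let $\Phi_{tr}$ be the response of $(x(t),u(t))$ to the noise entering $x(r)$. Set

$$e_{tr}=\frac1N\mathrm{tr}\big(\Phi_{tr}^\top\,\mathrm{blkdiag}(Q,R)\,\Phi_{tr}\Sigma_w\big).$$

Then $\sum_{r\le t}e_{tr}=TJ_T(k)\le CT$. Since $Q_0,R_0,\Sigma_0\succ0$, it follows that $\frac1N\|\Phi_{tr}\|_F^2\le CT$. Each local entry of $\Phi_{tr}$ is a fixed polynomial in $G$ of degree less than $T$. Assumption 2(i) therefore gives

$$\|\Phi_{tr}\|^2\le CT^{2\kappa_0+1}. \tag{14}$$

Let $\sigma_0=\kappa_0^2\|\Sigma_0\|/(1-\rho^2)$ and $\sigma_1=1+2\sigma_0$. We claim that every phase of $\pi(k)$ starts with state covariance at most $\sigma_1I$. This holds for the first phase, because $x(1)=w(0)$.

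Suppose it holds at the start of a phase with index $h$. The active part is the $T$-step closed loop with two changes. The noise entering before label $h$ is zero, and the noise entering at label $h$ is replaced by the initial state. Let $x^+$ be the state immediately after the active part. By (14),

$$\|\mathrm{Cov}(x^+)\|\le CT^{2\kappa_0+2}(1+\sigma_1).$$

Choose $C_1$ so that $\kappa_0^2\rho^{2\tau}CT^{2\kappa_0+2}\le1/2$ for all $T\ge4$. After the rest, the covariance has norm at most $(1+\sigma_1)/2+\sigma_0=\sigma_1$. This proves the claim. The same estimate bounds the squared norm of the noiseless transition over a phase by $1/2$. Hence $\pi(k)$ is stabilizing.

It remains to add up the costs per agent. The active part of phase $h$ costs at most

$$TJ_T(k)+C\sum_te_{th}.$$

By Assumption 2(ii), the rest costs at most

$$C\Big(\tau+\frac1N\mathbb E\|x^+\|^2\Big)\le C\tau+C\sum_re_{T+1-h,\,r}.$$

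Summing over $h=1,\dots,q$, one period costs at most $qTJ_T(k)+CT+Cq\tau$. Its length is at least $q(T-q)$. Therefore

$$J(\pi(k))\le\frac T{T-q}\Big(J_T(k)+\frac Cq+\frac{C\tau}T\Big)\le J_T(k)+\frac{C_2}{\sqrt T}.$$

This proves (4). Taking the infimum over $k$ and using Statement 1, we obtain

$$v_T\le\liminf J^*\le\limsup J^*\le v_T+C_2/\sqrt T\qquad\text{for all }T\ge4 .$$

Letting $T\to\infty$ proves the remaining claims. ∎

### 5.6 Proving the Learning Guarantee

The function $v_T(\cdot)$ is continuous. For large $M$, the grid therefore contains a gain with $v_T(k)\le v_T+\epsilon/4$.

For each gain in the grid, the average computed in Step 2 of Algorithm 1 has the form $\frac1N\xi^\top\Pi\xi$. Here $\xi$ is standard Gaussian of dimension $O(N)$, and $\Pi$ is symmetric with $\|\Pi\|=O(1)$ as $N\to\infty$. This average has mean $J_T(k)\to v_T(k)$ and variance $2\|\Pi\|_F^2/N^2=O(1/N)$.

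The grid is finite. With probability tending to one, all the averages are thus within $\epsilon/8$ of their limits. The selected gain then satisfies $v_T(k)\le v_T+\epsilon/2$. By (4), each of the finitely many such gains has

$$\limsup J(\pi(k))\le v_T+3\epsilon/4\le\lim J^*+3\epsilon/4 .$$

This proves Statement 3. ∎

## 6 Case Studies

### 6.1 A Network of Scalar Agents

Consider a randomly coupled analogue of the multi-zone model in [1]:

$$x(t+1)=(aI+gG)x(t)+u(t)+w(t),\qquad y_i=x_i,\qquad c_i=x_i^2+\lambda u_i^2 .$$

Here $\Sigma_w=I$, $g\ge0$ and $\lambda>0$. Set $\varrho=0$ if $G$ is Ginibre, and $\varrho=1$ if $G$ is GOE.

**Proposition 1.** For these two ensembles, almost surely, $J^*\to\infty$ if $g\ge1$. If $g<1$, then

$$\frac1{1-g^2}\le\liminf J^*\le\limsup J^*\le\frac{1+\lambda(a^2+\varrho g^4)}{1-g^2}.$$

The upper bound is the limiting cost of $u_i(t)=-a\,x_i(t)-\varrho g^2x_i(t-1)$.

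*Proof.* Define $p_{-1}=0$, $p_0=1$ and $p_{l+1}(z)=zp_l(z)-\varrho p_{l-1}(z)$. For $l\ge0$ these polynomials are monic, and they are orthonormal for $\|\cdot\|_G$ (Appendix B).

Under any shared gain, the state response at lag $l$ equals $g^lG^l$ plus a polynomial in $G$ of lower degree. Its squared $\|\cdot\|_G$-norm is at least $g^{2l}$. Hence

$$v_T\ge\frac1T\sum_{t=1}^T\sum_{l<t}g^{2l}.$$

Statement 1 of Theorem 2, with $T\to\infty$, gives the lower bound and the divergence for $g\ge1$.

Under the stated controller, the state response at lag $l$ is $g^lp_l(G)$. For $g<1$, it decays geometrically, uniformly over large $N$:

- For Ginibre matrices, $\limsup\|(gG)^l\|\le g^l(l+1)<1$ for some $l$.
- For the GOE, the roots of $z^2-g\mu z+g^2$ have modulus $g$ when $|\mu|\le2$. They therefore stay inside the unit disk for $\mu$ in a compact neighborhood of $[-2,2]$, which eventually contains the spectrum.

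We may thus sum the limiting costs over all lags. Orthonormality gives the stated value. ∎

The centralized controller $u=-(aI+gG)x$ has limiting cost $1+\lambda(a^2+g^2)$ for every $g$. The divergence at $g=1$ is therefore caused by decentralization, and nonlinear signaling cannot prevent it. Memory does matter. For the GOE with $1/2<g<1$, the spectrum of $gG$ has width greater than two for large $N$. No shared static gain is then stabilizing, while one step of memory suffices.

### 6.2 Small Entries Are Not Enough

**Proposition 2.** There are local data for (3) and deterministic orthogonal matrices $G$ with entries $\pm N^{-1/2}$, for $N=4,8,16,\dots$, with the following properties. Every linear policy has average cost at least $J^*+c$, for a constant $c>0$. If $G$ is replaced by $UGU^\top$ with $U$ Haar orthogonal, then Assumptions 1 and 2 hold, so this gap vanishes as $N\to\infty$.

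*Proof.* Let $G$ be the Kronecker product of the planar rotation by $\pi/4$ with the normalized Sylvester–Hadamard matrix of order $N/2$. Then $G^2$ is a signed permutation that exchanges each agent $i$ with a partner $j\ne i$.

Give each agent five states and two inputs, indexed by superscripts. In vector form, the updates are

$$x^1\leftarrow w^1,\qquad x^2\leftarrow G(x^1+u^1)+w^2,\qquad x^3\leftarrow Gx^2+w^3,$$

$$x^4\leftarrow Gx^2+w^4,\qquad x^5\leftarrow x^3-u^2+w^5 .$$

Agent $i$ observes $x_i^1$ and $x_i^4$. The noise coordinates are independent. Their variance is $\sigma^2$ for $w^1$, one for $w^4$, and $\epsilon_0$ otherwise. The local cost is

$$\sigma^{-2}(u_i^1)^2+(x_i^5)^2+\epsilon_0(\|x_i\|^2+\|u_i\|^2).$$

When $\epsilon_0=0$, the decisions $u_j^1(t)$ and $u_i^2(t+2)$ form a copy of Witsenhausen's problem. For large $\sigma$, the rule

$$u^1=\sigma\,\mathrm{sgn}(x^1)-x^1,\qquad u^2=\sigma\tanh(\sigma x^4)$$

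costs strictly less than the optimal linear value of that problem [3]. Its cost per agent is independent of $N$ and continuous in $\epsilon_0$. The strict inequality therefore persists for a small $\epsilon_0>0$.

Under a linear policy, each quadratic cost is a sum of nonnegative contributions from the independent noise coordinates. In $\sigma^{-2}u_j^1(t)^2+x_i^5(t+3)^2$, keep only the contributions of $x_j^1(t)$ and $w_i^4(t+1)$. By time $t+2$, these reach agent $i$ only through $x_i^4(t+2)$. The retained cost is thus the cost of a linear rule in Witsenhausen's problem. This proves the gap.

Finally, $G$ is normal, with the four eigenvalues $\pm e^{\pm\mathrm i\pi/4}$ in equal multiplicities. Its moments do not depend on $N$, and $\|p(G)\|\le2\|p\|_G$. The matrix $A$ is bounded and satisfies $A^4=0$, so $k_0=0$ is uniformly stabilizing. These properties survive conjugation by $U$. ∎

## 7 Conclusions and Future Work

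For regular systems on a fixed horizon, nonlinear decentralized control can gain appreciably over linear control only if linear feedback can create strong links between individual agents. Large isotropic random networks have no such links. For identical agents, under the stability and spectral conditions of Assumption 2, a shared periodic linear controller is nearly optimal for the average cost among all policies. It can be learned from a number of samples independent of the network size.

Several questions remain. A quantitative form of Lemma 1 would give a rate in $N$. It would be useful to know when time-invariant shared controllers suffice, and when policy gradient can replace exhaustive search on $v_T$. Extending Theorem 2 to matrices with independent non-Gaussian entries is also open.

## Appendix A: Proof of Lemma 3

We use two published facts.

*Concentration* [21, Theorem 5.17]. Let $U$ be Haar distributed on $SO(N)$, and let $\varphi$ be $\ell$-Lipschitz in the Frobenius norm. Then

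$$\mathbb P\big(|\varphi(U)-\mathbb E\varphi(U)|\ge t\big)\le2e^{-(N-2)t^2/(24\ell^2)}.$$

A Haar matrix on $O(N)$ can be coupled with one on $SO(N)$ so that they differ only by the sign of one column. The same bound therefore holds on $O(N)$ for deviations of size $t+4\ell$.

*Asymptotic freeness* [22]. Let $U$ be Haar distributed on $O(N)$. Consider a nonempty product of fixed length whose factors alternate between matrices $D_r$ and matrices $UE_rU^\top$. If all $D_r,E_r$ are deterministic, uniformly bounded and of zero trace, then the expected normalized trace of the product tends to zero. The usual hypothesis of convergent joint moments can be met by passing to subsequences. Applying the statement to nearly maximizing sequences shows that the convergence is uniform over the factors.

Fix the words, of which there are countably many choices. By isotropy, $G$ has the law of $UGU^\top$ for an independent Haar matrix $U$. It therefore suffices to consider $G=U\Lambda U^\top$ with deterministic $\|\Lambda\|\le\kappa_0+1$, and to obtain failure probabilities that are summable in $N$, uniformly in $\Lambda$. The Borel–Cantelli lemma then gives the result. Constants below depend only on the words and $\kappa_0$.

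Let $Y(U)$ be the matrix product in (a) or (b). Let $\mathcal V$ be the set of matrices having exactly one nonzero entry in each row, equal to $\pm1$ and off the diagonal. For $V\in\mathcal V\cup\{I\}$, put

$$\varphi(U)=\mathrm{tr}_N\big(Y(U)V^\top\big).$$

Since $\|V\|_F=\sqrt N$, this function is $C/\sqrt N$-Lipschitz. A deviation from its mean by a fixed $t>0$ thus has probability at most $2e^{-cN^2t^2}$ for large $N$.

There are at most $(2N)^N+1$ choices of $V$. Rounding the entries of the $D_r$ to multiples of $1/N$ leaves $e^{O(N\log N)}$ choices and changes $\varphi$ by at most $C/N$. A union bound shows that, for every $t>0$,

$$\sup_{V,\,D_1,\dots,D_l}|\varphi-\mathbb E\varphi|\le2t$$

outside an event of summable probability.

For (a), let $E$ be any diagonal sign matrix. Then $Y(EU)=EY(U)E$, so $\mathbb EY$ is diagonal. Hence $\mathbb E\varphi=0$ for $V\in\mathcal V$, and

$$\frac1N\sum_i\max_{j\ne i}|Y_{ij}|^2\le\|Y\|\max_{V\in\mathcal V}\mathrm{tr}_N(YV^\top)\le Ct .$$

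For (b), take $V=I$ and write $o_l=o_l^\circ+\mathrm{tr}_N(o_l)I$. This splits $Y$ into two alternating products of matrices with zero trace, with bounded coefficients. Asymptotic freeness gives $\mathbb E\varphi\to0$ uniformly. ∎

## Appendix B: The Three Ensembles

All three ensembles are orthogonally invariant, and their moments converge almost surely by standard results [23].

For Ginibre and Haar orthogonal matrices, $\mathrm{tr}_N(G^l(G^\top)^r)\to\mathbf 1\{l=r\}$. The polynomials $p_l(z)=z^l$ are therefore orthonormal. We also have $\limsup\|G^l\|\le l+1$ almost surely. This is the Bai–Yin bound [24] in the Ginibre case, and it is immediate in the orthogonal case.

For the GOE, the spectral distribution tends to the semicircle law on $[-2,2]$, and $\|G\|\to2$ [23]. The orthonormal polynomials are given by

$$p_l(2\cos\alpha)=\frac{\sin((l+1)\alpha)}{\sin\alpha}.$$

They satisfy $p_{l+1}=zp_l-p_{l-1}$, and $|p_l|\le l+1$ on $[-2,2]$.

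In each case, a polynomial $p=\sum_{l\le d}a_lp_l$ satisfies

$$\limsup\|p(G)\|\le\sum_{l\le d}|a_l|(l+1)\le(d+1)^{3/2}\|p\|_G .$$

This is Assumption 2(i).
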